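# The Square Loss Is Inadmissible for Monotone Binary Models in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimally tuned ridge-regularized least squares (RLS) is nearly optimal for some high-dimensional binary models. The losses known to be optimal are built from the link function and the sampling ratio. We ask whether one fixed convex loss can beat RLS whatever these two are. For Gaussian features and proportional dimensions, we show that the squared hinge loss and the modified Huber loss do. With tuned regularization, each strictly outperforms optimally tuned RLS for every monotone link and every sampling ratio. If the signal is generically oriented, this also holds for every covariance spectrum. We then prove two converses for piecewise analytic losses. A loss that is never worse than RLS on monotone links must agree, after rescaling, with the square loss on the margin interval $[-1,1]$. This interval is sharp, and the condition excludes the logistic, exponential and hinge losses. A loss that is never worse on *all* links must be the square loss itself. Finally, without regularization, we show that the maximum-margin classifier stochastically dominates the least-squares interpolator in every finite dimension.

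## 1 Introduction

Least squares is the simplest way to fit a linear classifier, and in high dimensions it can be hard to beat. Consider labels $y_i=f(\mathbf a_i^T\mathbf x_0)\in\{\pm1\}$, $i\in[m]$, where $\mathbf a_i,\mathbf x_0\in\mathbb R^n$ and the link $f$ may be random. Ridge-regularized empirical risk minimization (RERM) computes

$$\widehat{\mathbf w}_{\mathcal L,\lambda}=\arg\min_{\mathbf w}\ \frac1m\sum_{i=1}^m\mathcal L(y_i\mathbf a_i^T\mathbf w)+\frac\lambda2\|\mathbf w\|^2. \tag{1}$$

RLS is the case $\mathcal L(t)=\ell_2(t):=(1-t)^2/2$.

Taheri, Pedarsani and Thrampoulidis [TPT20] bounded the accuracy of (1) over all convex losses. In their bound the variable $Sf(S)$, with $S\sim\mathcal N(0,1)$, takes the place of the noise in a linear model. RLS would meet the bound if this variable were Gaussian, and they observe that for an informative link it never is. In linear models, no loss can beat the square loss for every noise law, because the square loss is optimal for Gaussian noise. Binary models have no such obstruction. This raises two questions. *Is there a single convex loss, chosen before the link and the sample size are known, that always beats optimally tuned RLS? If so, what must it look like?* In the language of decision theory, we ask whether the square loss is admissible.

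We work under the following assumptions.

**Assumption 1** (Proportional regime). $m,n\to\infty$ and $m/n\to\delta\in(0,\infty)$.

**Assumption 2** (Gaussian features, generic signal). The $\mathbf a_i$ are iid $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$, and $\mathbf x_0^T\boldsymbol\Sigma\mathbf x_0=1$. The eigenvalues of $\boldsymbol\Sigma$ stay in a compact subset of $(0,\infty)$. There is a random variable $\Lambda$ such that, for every continuous $F$, both $\frac1n\operatorname{tr}F(\boldsymbol\Sigma)$ and $\mathbf x_0^TF(\boldsymbol\Sigma)\mathbf x_0$ converge to $\mathbb EF(\Lambda)$. In particular, $\mathbb E\Lambda=1$.

**Assumption 3** (Informative link). $\nu:=\mathbb E[Sf(S)]>0$.

Assumption 2 contains the setting of [TPT20], where $\boldsymbol\Sigma=\mathbf I$ and $\mathbf x_0$ is any unit vector. It also holds almost surely when the spectrum converges to a law of mean one and the direction of $\mathbf x_0$ is uniformly random.

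We call $f$ *monotone* if $x\mapsto\mathbb P(f(x)=1)$ is nondecreasing. This covers the signed, logistic and probit models, also with an offset or with class-dependent label flips at rates below $1/2$. Performance is measured by

$$\operatorname{corr}(\mathbf w):=\mathbf w^T\boldsymbol\Sigma\mathbf x_0\big/\sqrt{\mathbf w^T\boldsymbol\Sigma\mathbf w},$$

and $\rho_{\mathcal L,\lambda}$ denotes the limit in probability of $\operatorname{corr}(\widehat{\mathbf w}_{\mathcal L,\lambda})$.

**Overview of Contributions.**

- We give a family of fixed losses, running from the modified Huber loss to the squared hinge loss. Each strictly beats optimally tuned RLS for all monotone links, all $\delta$ and all spectra; see Theorem 2.1.
- We prove that a piecewise analytic loss with this property must be the square loss on $[-1,1]$, up to rescaling; see Theorem 3.1(a). This identifies exactly which Huberized hinge losses dominate RLS.
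- We prove that over arbitrary links the square loss is admissible in the same class; see Theorem 3.1(b). One additional tuning parameter is nevertheless enough to beat it for every link; see Theorem 2.1(b).
- We prove an exact finite-sample version of the dominance for interpolating classifiers; see Theorem 4.1.

### 1.1 Prior Work

The asymptotics of (1) for a given loss are known. See [TAH15] for least squares, [TPT20] for general losses and [LGC+21] for general covariances. The optimal losses of [AG16, AKLZ20, TPT20] depend on both the link and $\delta$. Standard losses have been compared numerically on particular models [AKLZ20, ML24] and through worst-case bounds [BLSS12]. For Gaussian mixture data the square loss is optimal [ML19], so no analogue of Theorem 2.1 holds there. We are not aware of an earlier result showing that a fixed loss dominates tuned RLS over a nonparametric class of links, or restricting the losses that can do so.

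Several ideas come from elsewhere. Our question is in the spirit of the Chernoff–Savage theorem [CS58] on uniform efficiency relative to Gaussian procedures. Replacing a residual by its positive part recalls Baranchik's improvement of the James–Stein estimator [Bar64]. The modified Huber loss is due to Zhang [Zha04]. The Moreau envelopes of the squared hinge loss are multiples of the loss, a fact used in [ZKS+22] to prove generalization bounds. Our Lemma B.1 is a special case of known asymptotics, and we include a short proof for completeness.

**Notation.** $G,S$ are independent standard normal variables with density $\phi$. We set $X:=Sf(S)$, $\bar\rho:=\sqrt{1-\rho^2}$, $\sigma:=\bar\rho/|\rho|$ and
$$V_\rho:=\rho X+\bar\rho\,G.$$
Thus $V_\rho$ is the normalized test margin of a classifier with correlation $\rho$. Projection onto an interval $I$ is written $\Pi_I$, and $c_0:=\sqrt{2/\pi}$. Note that $\nu\le c_0$.

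## 2 Losses That Dominate the Square Loss

### 2.1 Background on Optimally Tuned RLS

For $\rho\in(0,1)$, let $\gamma(\rho)>0$ be the unique solution of

$$\mathbb E\Big[\frac{\gamma\Lambda^2}{1+\gamma\Lambda}\Big]=\rho^2. \tag{2}$$

For isotropic features, $\gamma(\rho)=1/\sigma^2$. Define

$$R_2(\rho):=\min_c\mathbb E(1-cV_\rho)^2=1-\rho^2\nu^2,\qquad R_+(\rho):=\min_c\mathbb E(1-cV_\rho)_+^2 .$$

Taking $c=\rho\nu$ in the second minimum gives

$$R_+(\rho)\le R_2(\rho)-\mathbb E(\rho\nu V_\rho-1)_+^2<R_2(\rho). \tag{3}$$

The next lemma restates known formulas [TPT20, DW18] in the form we need.

**Lemma 2.1** (Optimally tuned RLS). *Let Assumptions 1–3 hold. The function $\gamma R_2$ increases strictly from $0$ to $\infty$ on $(0,1)$. Moreover, $\rho_{\rm LS}:=\max_{\lambda>0}\rho_{\ell_2,\lambda}$ is the unique solution of*
$$\delta\nu^2=\gamma(\rho)R_2(\rho). \tag{4}$$

### 2.2 Uniform Improvement over RLS

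For $H\in(0,\infty]$, the Huberized hinge loss is

$$\mathcal L_H(t):=\begin{cases}0,&t\ge1,\\ (1-t)^2/2,&1-H\le t\le 1,\\ H(1-t)-H^2/2,&t\le1-H.\end{cases}$$

Up to a constant factor, $\mathcal L_\infty$ is the squared hinge loss and $\mathcal L_2$ is the modified Huber loss.

**Theorem 2.1** (Inadmissibility of the square loss). *Let Assumptions 1–3 hold.*

*(a) If $f$ is monotone, then for every $H\in[2,\infty]$ there is $\lambda>0$ such that $\rho=\rho_{\mathcal L_H,\lambda}$ satisfies*
$$\delta\nu^2\le\gamma(\rho)R_+(\rho). \tag{5}$$
*In particular, $\rho_{\mathcal L_H,\lambda}>\rho_{\rm LS}$.*

*(b) For an arbitrary link $f$, the same conclusions hold for some $H\in(0,2)$ and some $\lambda>0$.*

The proof is in Appendix C. In part (a), only $\lambda$ depends on the problem, as it does for RLS. The improvement carries over to the classification error, because for monotone links its limit $\mathbb P(V_\rho<0)$ is strictly decreasing in $\rho$ (Appendix A.1).

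The mechanism is as follows. The error of RERM is governed by a ratio of noise to signal. The noise is the second moment of the residual. The signal is the integral of the residual against the derivative of a smoothed link. Replacing the least-squares residual by its positive part lowers the noise. For a monotone link it cannot lower the signal. The main work is to show that the improved residual is realized by a fixed convex loss with a positive $\lambda$.

### 2.3 The Size of the Gap

By (4) and (5), RLS needs at least $R_2(\rho)/R_+(\rho)$ times as many samples to reach the correlation $\rho$ of Theorem 2.1. This factor does not involve the spectrum. It is very close to one for weak signals, in line with the near-optimality of RLS for standard logistic data found in [TPT20]. For strong signals it can be arbitrarily large.

**Corollary 2.1** (Signed model). *Let $\boldsymbol\Sigma=\mathbf I$ and $f=\operatorname{sign}$. For every $\delta>0$ and $H\in[2,\infty]$, tuned RERM with loss $\mathcal L_H$ has $\sigma\le1.47/\delta$. For every $\lambda$, RLS has $\sigma^2\ge(\pi/2-1)/\delta$.*

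## 3 Fundamental Limits on Domination

In this section $\boldsymbol\Sigma=\mathbf I$. For a convex loss, let $\psi_\tau(x):=(\operatorname{prox}_{\mathcal L}(x;\tau)-x)/\tau$, which is minus the derivative of its Moreau envelope. With $W=\mu X+\alpha G$, the equations of [TPT20] in the unknowns $(\alpha>0,\mu,\tau>0)$ are

$$\mathbb E[X\psi_\tau(W)]=\lambda\mu,\qquad \delta\tau^2\,\mathbb E\psi_\tau(W)^2=\alpha^2,\qquad -\delta\tau\,\mathbb E[G\psi_\tau(W)]=\alpha(1-\lambda\tau\delta). \tag{6}$$

Let $\sigma_{\mathcal L}(f,\delta)$ be the infimum of $\alpha/|\mu|$ over all $\lambda>0$ and all solutions of (6). Let $\sigma_{\rm LS}(f,\delta)$ be the value of $\sigma$ at $\rho_{\rm LS}$.

We call a loss *regular* if it satisfies the following conditions.

- It is convex and bounded below, and it grows at most exponentially.
- It is differentiable at $0$, with $\mathcal L'(0)<0$.
- The real line splits into finitely many closed intervals, on each of which the loss agrees with a function analytic in a neighborhood of that interval.

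The square, logistic, probit, exponential, hinge and Huberized hinge losses are regular.

For twice differentiable regular losses, [TPT20, Theorem 3.1] shows that (6) has a unique solution and that $|\operatorname{corr}(\widehat{\mathbf w}_{\mathcal L,\lambda})|\to(1+\alpha^2/\mu^2)^{-1/2}$. Like the lower bound in that paper, our next result is a statement about (6). It therefore applies to every estimator that (6) describes.

**Theorem 3.1** (Shape of a dominating loss). *Let $\mathcal L$ be regular, and consider links satisfying Assumption 3.*

*(a) Suppose $\sigma_{\mathcal L}(f,\delta)\le\sigma_{\rm LS}(f,\delta)$ for all monotone $f$ and all $\delta>0$. Then there are $c_1,c_2>0$ and $c_3\in\mathbb R$ such that*
$$c_1\mathcal L(c_2t)+c_3=\ell_2(t)\quad\text{for all }t\in[-1,1].$$

*(b) Suppose the inequality holds for all links $f$ and all $\delta>0$. Then this identity holds for all $t\in\mathbb R$.*

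The proof is in Appendix D. The interval in (a) cannot be enlarged, since $\mathcal L_2$ dominates RLS and agrees with $\ell_2$ exactly on $[-1,1]$. Theorems 2.1 and 3.1 together give a sharp threshold.

**Corollary 3.1** (Standard losses). *The loss $\mathcal L_H$ satisfies $\sigma_{\mathcal L_H}\le\sigma_{\rm LS}$ for all monotone links and all $\delta$ if and only if $H\ge2$. Each of the logistic, probit, exponential and hinge losses has $\sigma_{\mathcal L}>\sigma_{\rm LS}$ for some monotone link and some $\delta$.*

Over the class of all links, the square loss is thus optimal for no link, by Theorem 2.1(b). Yet no other regular loss is always at least as good, by Theorem 3.1(b).

## 4 Interpolation at Finite Sample Size

Let $m\le n$ and $\lambda\downarrow0$. Then RLS tends to the minimum-norm solution $\widehat{\mathbf w}_{\rm LS}$ of $y_i\mathbf a_i^T\mathbf w=1$, $i\in[m]$. RERM with loss $\mathcal L_H$ tends to the maximum-margin classifier $\widehat{\mathbf w}_{\rm MM}$, the minimum-norm solution of $y_i\mathbf a_i^T\mathbf w\ge1$, $i\in[m]$. For isotropic Gaussian features, the two coincide with high probability when $n\gg m\log m$ [MNS+21, HMX21]. In general they are ordered.

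**Theorem 4.1** (Stochastic dominance). *Let $m\le n$, let $\mathbf a_i$ be iid $\mathcal N(\mathbf 0,\mathbf I)$, let $\|\mathbf x_0\|=1$ and let $f$ be monotone. Then for every $t\in\mathbb R$,*
$$\mathbb P\big(\operatorname{corr}(\widehat{\mathbf w}_{\rm MM})>t\big)\ \ge\ \mathbb P\big(\operatorname{corr}(\widehat{\mathbf w}_{\rm LS})>t\big).$$

The proof, in Appendix E, uses only rotational invariance and linear independence of the features.

## 5 Conclusion and Future Work

The square loss is inadmissible over monotone links, and it is admissible among regular losses over all links. A dominating regular loss can differ from it only at margins outside $[-1,1]$.

Three questions remain. We do not know whether the squared hinge loss is itself admissible over monotone links. We have not treated anisotropic features with non-generic signals. Finally, it would be interesting to extend Theorem 4.1 to tuned $\lambda>0$.

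## A Useful Facts

### A.1 On the Margin Distribution

Let $g(x):=\mathbb P(f(x)=1)-\mathbb P(f(-x)=1)$. This function is odd and bounded by one, and it is nondecreasing if $f$ is monotone. The variable $X$ has density $(1+g)\phi$. For $|\rho|<1$, it follows that $V_\rho$ has density

$$(1+g_\rho)\phi,\qquad g_\rho(v):=\mathbb E\,g(\rho v+\bar\rho G).$$

This density is positive and smaller than one, and $|V_\rho|$ has the law of $|G|$. The function $g_\rho'$ is even, it is nonnegative for monotone links when $\rho>0$, and $\mathbb Eg_\rho'(G)=\mathbb EV_\rho=\rho\nu$. For Lipschitz $\chi$, Gaussian integration by parts gives

$$\mathbb E[V_\rho\chi(V_\rho)]=\mathbb E\chi'(V_\rho)+\mathbb E[\chi(G)g_\rho'(G)]. \tag{7}$$

Finally, for $\rho>0$ we have $\mathbb P(V_\rho<0)=\frac12-\int_0^\infty\mathbb P(|G|<x/\sigma)\,g(x)\phi(x)\,dx$. For an informative monotone link, this is strictly decreasing in $\rho$.

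### A.2 Two Gaussian Inequalities

**Lemma A.1.** *(a) For $b>0$, $\ \mathbb P(|G|<b)\ge c_0b/\sqrt{1+c_0^2b^2}$.*

*(b) If $T$ is odd, bounded and nondecreasing, and $\rho\in(0,1)$, then $\mathbb E(1-T(V_\rho))^2\ge\sqrt2\,c_0^2\,\bar\rho$ for every link.*

*Proof.* (a) The two sides agree at $b=0$ and at $b=\infty$. The logarithm of the ratio of their derivatives is $-b^2/2+\frac32\log(1+c_0^2b^2)$. As a function of $b^2$, it is concave, vanishes at zero and has positive initial slope. So the difference of the two sides first increases and then decreases, and is nonnegative.

(b) The quantity $\mathbb ET(V_\rho)^2$ does not depend on the link, and $\mathbb ET(V_\rho)$ is largest when $X=|S|$. It therefore suffices to treat $f=\operatorname{sign}$. With $U=\rho S+\bar\rho G$, the left side is then
$$\mathbb E(\operatorname{sign}S-T(U))^2\ge1-\mathbb E\big[\mathbb E[\operatorname{sign}S\mid U]^2\big]=c_0^2\arccos(\rho^2).$$
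The equality is Sheppard's formula for two conditionally independent copies of $S$ given $U$, which have correlation $\rho^2$. Now use $\arccos x\ge\sqrt{2(1-x)}$. ∎

### A.3 On Gaussian Min-Max Comparison

We use the convex Gaussian min-max theorem (CGMT) [TOH15] in the following form. Let $\mathbf G,\mathbf z,\mathbf h$ have iid standard normal entries. Let $F$ be continuous, and let $\boldsymbol\theta^\perp$ be a fixed orthogonal projection of $\boldsymbol\theta$. Over given compact sets, put

$$\Phi_1=\min_{\boldsymbol\theta}\max_{\mathbf u}\ \mathbf u^T\mathbf G\boldsymbol\theta^\perp+F(\boldsymbol\theta,\mathbf u),\qquad \Phi_2=\min_{\boldsymbol\theta}\max_{\mathbf u}\ \|\boldsymbol\theta^\perp\|\mathbf z^T\mathbf u+\|\mathbf u\|\mathbf h^T\boldsymbol\theta^\perp+F(\boldsymbol\theta,\mathbf u).$$

Then $\mathbb P(\Phi_1<c)\le2\,\mathbb P(\Phi_2\le c)$ for all $c$. If the sets are convex and $F$ is convex-concave, then also $\mathbb P(\Phi_1>c)\le2\,\mathbb P(\Phi_2\ge c)$.

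## B Asymptotics for the Square and Huberized Hinge Losses

For a closed interval $I\ni0$, put $\mathcal L_I(t):=\max_{u\in I}\{u(1-t)-u^2/2\}$. Then $\mathcal L_{\mathbb R}=\ell_2$ and $\mathcal L_{[0,H]}=\mathcal L_H$. For this loss, $\psi_\tau(x)=\Pi_I\big(\frac{1-x}{1+\tau}\big)$.

Given $t,r>0$ and $p\in\mathbb R$, set

$$D=\frac{\Lambda}{\Lambda+t},\quad d=\mathbb ED,\quad \mu=p\,\mathbb E[\Lambda D],\quad s^2=p^2\mathbb E[\Lambda D^2]+r^2\mathbb E[D^2],\quad \alpha=\sqrt{s^2-\mu^2}. \tag{8}$$

Since $\mathbb E\Lambda=1$, Jensen's inequality gives $\alpha>0$.

**Lemma B.1** (Verification). *Let Assumptions 1–3 hold and let $W=\mu X+\alpha G$. Suppose that for some $\tau>0$,*
$$\delta\tau^2\mathbb E\psi_\tau(W)^2=r^2d^2,\qquad-\delta\tau\mathbb E\psi_\tau'(W)=d,\qquad\delta\tau\mathbb E[X\psi_\tau(W)]=(p-\mu)d. \tag{9}$$
*Then $\rho_{\mathcal L_I,\lambda}=\mu/s$ for $\lambda=td/(\delta\tau)$.*

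When $\Lambda=1$, the system (9) is the system (6), with $d=1-\lambda\tau\delta$.

*Proof.* Put $\boldsymbol\theta=\boldsymbol\Sigma^{1/2}\mathbf w$ and $\boldsymbol\theta_0=\boldsymbol\Sigma^{1/2}\mathbf x_0$. Decompose $\boldsymbol\theta=\mu_\theta\boldsymbol\theta_0+\boldsymbol\theta^\perp$ orthogonally, and let $\alpha_\theta=\|\boldsymbol\theta^\perp\|$. The vector of margins can be written as $\mu_\theta\mathbf X+\mathbf G\boldsymbol\theta^\perp$, where $\mathbf X$ consists of iid copies of $X$ and is independent of the Gaussian matrix $\mathbf G$.

Multiply (1) by $m/n$ and insert the definition of $\mathcal L_I$. The minimizer lies in a fixed ball because $\mathcal L_I\ge0$ and $\lambda>0$. On any fixed ball, the maximizing $\mathbf u\in I^m$ satisfies $\|\mathbf u\|\le C\sqrt n$ with probability tending to one. We may therefore restrict both variables to sufficiently large balls. With $\boldsymbol\xi=\mathbf h/\sqrt n$ and $k=d/\tau$, the auxiliary objective of the CGMT is, up to $o(1)$,

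$$\Phi(\boldsymbol\theta,\mathbf u)=\frac1n\Big[\mathbf u^T(\mathbf 1-\mu_\theta\mathbf X-\alpha_\theta\mathbf z)-\frac{\|\mathbf u\|^2}2\Big]-\frac{\|\mathbf u\|}{\sqrt n}\,\boldsymbol\xi^T\boldsymbol\theta^\perp+\frac{kt}2\boldsymbol\theta^T\boldsymbol\Sigma^{-1}\boldsymbol\theta .$$

We exhibit an approximate saddle point. Let
$$\mathbf W=\mu\mathbf X+\alpha\mathbf z,\qquad\mathbf u_\star=\psi_\tau(\mathbf W),\qquad\boldsymbol\theta_\star=\boldsymbol\Sigma(\boldsymbol\Sigma+t\mathbf I)^{-1}(p\boldsymbol\theta_0+r\boldsymbol\xi).$$
By Assumption 2, the law of large numbers and (9), the following limits hold in probability:

$$\mu_{\theta_\star}\to\mu,\qquad\alpha_{\theta_\star}\to\alpha,\qquad\boldsymbol\xi^T\boldsymbol\theta_\star\to rd,\qquad\boldsymbol\xi^T\boldsymbol\theta_0\to0,$$
$$\mathbf u_\star^T\mathbf X/n\to k(p-\mu),\qquad\mathbf u_\star^T\mathbf z/n\to-k\alpha,\qquad\|\mathbf u_\star\|/\sqrt n\to kr.$$

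Likewise, $\Phi(\boldsymbol\theta_\star,\mathbf u_\star)$ converges to a constant $\Phi_\star$.

*Lower bound.* Uniformly on the ball, $\Phi(\boldsymbol\theta,\mathbf u_\star)=\text{const}+k\,q(\boldsymbol\theta)+o_P(1)$, where
$$q(\boldsymbol\theta)=(\mu-p)\mu_\theta+\alpha\alpha_\theta-r\boldsymbol\xi^T\boldsymbol\theta+\tfrac t2\boldsymbol\theta^T\boldsymbol\Sigma^{-1}\boldsymbol\theta.$$
The function $q$ is strongly convex, and
$$\nabla q(\boldsymbol\theta_\star)=(\mathbf I+t\boldsymbol\Sigma^{-1})\boldsymbol\theta_\star-p\boldsymbol\theta_0-r\boldsymbol\xi+o_P(1)=o_P(1)$$
in norm. Hence $\Phi(\boldsymbol\theta,\mathbf u_\star)\ge\Phi_\star+c\|\boldsymbol\theta-\boldsymbol\theta_\star\|^2-o_P(1)$ for some $c>0$.

*Upper bound.* Use $\|\mathbf u\|\ge\mathbf u^T\mathbf u_\star/\|\mathbf u_\star\|$, which is an equality at $\mathbf u_\star$. It bounds the part of $\Phi(\boldsymbol\theta_\star,\mathbf u)$ that depends on $\mathbf u$ by
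$$\tfrac1n\big[\mathbf u^T(\mathbf 1-\mathbf W-\tau\mathbf u_\star)-\|\mathbf u\|^2/2\big]+o_P(1).$$
The bracket is maximized over $I^m$ at $\Pi_I(\mathbf 1-\mathbf W-\tau\mathbf u_\star)=\mathbf u_\star$. Hence $\max_{\mathbf u}\Phi(\boldsymbol\theta_\star,\mathbf u)\le\Phi_\star+o_P(1)$.

Apply the CGMT conditionally on $\mathbf X$. The minimum of the original objective is at most $\Phi_\star+o_P(1)$. Its minimum over $\{(\mu_\theta-\mu)^2+(\alpha_\theta-\alpha)^2\ge\epsilon\}$ is at least $\Phi_\star+c\epsilon-o_P(1)$. So the minimizer satisfies $(\mu_\theta,\alpha_\theta)\to(\mu,\alpha)$. ∎

## C Domination: Proofs for Section 2

### C.1 A Convenient Parametrization

Fix $\rho\in(0,1)$ and write $\gamma=\gamma(\rho)$. From (2) and $\mathbb E\Lambda=1$,

$$\gamma\bar\rho^2=\mathbb E\Big[\frac{\gamma\Lambda}{1+\gamma\Lambda}\Big]. \tag{10}$$

Given a scale $s>0$, choose

$$t=1/\gamma,\qquad p=s/\rho,\qquad r=p/\sqrt\gamma. \tag{11}$$

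Then $\mathbb E[\Lambda D]=\rho^2$ and $\mathbb E[D^2(1+\gamma\Lambda)]=\gamma\rho^2$. So (8) returns the same $s$, together with

$$\mu=p\rho^2=s\rho,\qquad d=\gamma\bar\rho^2,\qquad W=sV_\rho. \tag{12}$$

### C.2 Proof of Lemma 2.1

We have $\gamma R_2=(1-\nu^2)\gamma+\nu^2\gamma\bar\rho^2$. By (10), this increases strictly from $0$ to $\infty$.

For $I=\mathbb R$, the system (9) reads
$$\tau/(1+\tau)=d/\delta,\qquad p=\nu,\qquad\delta r^2=\mathbb E(1-W)^2,$$
and $\lambda=t(1-d/\delta)$. By continuity, every $\lambda>0$ arises from some $t>0$ with $d<\delta$. The last equation becomes $r^2(\delta-\mathbb ED^2)=1-\nu^2+\nu^2\mathbb E[\Lambda(1-D)^2]$, which has a positive solution. So Lemma B.1 applies for every $\lambda$.

Put $\tilde\gamma=\nu^2/r^2$ and $\rho=\mu/s$. By Cauchy–Schwarz,
$$\rho^2=\frac{\tilde\gamma\,(\mathbb E[\Lambda D])^2}{\mathbb E[D^2(1+\tilde\gamma\Lambda)]}\le\mathbb E\Big[\frac{\tilde\gamma\Lambda^2}{1+\tilde\gamma\Lambda}\Big].$$
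Thus $\tilde\gamma\ge\gamma(\rho)$, and $\delta\nu^2=\tilde\gamma\,\mathbb E(1-sV_\rho)^2\ge\gamma(\rho)R_2(\rho)$. Conversely, if $\rho$ solves (4), then (11) with $s=\rho\nu$ solves the system, with $d/\delta=\nu^2\bar\rho^2/R_2(\rho)<1$. ∎

### C.3 The Residual at the Risk-Minimizing Scale

Fix $\rho\in(0,1)$ and $j\in[2,\infty]$, and write $V=V_\rho$. Since $V$ has a positive density, $c\mapsto\mathbb E\mathcal L_j(cV)$ is strictly convex and coercive. Its derivative at zero is $-\rho\nu<0$. Let $s>0$ be its minimizer, and define

$$\chi(v)=\Pi_{[0,j]}(1-sv),\qquad P=\mathbb P(0<1-sV<j),\qquad Q=\mathbb E\chi(V)^2,\qquad\kappa=\frac{\sigma^2s^2P}{Q}.$$

The first-order condition for $s$ is

$$\mathbb E[V\chi(V)]=0. \tag{13}$$

Its left side is jointly continuous and strictly decreasing in $s$. Hence $s,P,Q,\kappa$ are continuous in $(\rho,j)$.

**Lemma C.1** (Properties of the residual).

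*(a) $Q\le R_+(\rho)$.*

*(b) If $f$ is monotone or $j=2$, then $sP\ge\rho\nu$.*

*(c) $0<\kappa<0.9$.*

*(d) $Q\ge s^2P^3/3$.*

*Proof.* (a) Pointwise, $2\mathcal L_j(sv)=2\chi(v)(1-sv)-\chi(v)^2\ge\chi(v)^2$. Since $\mathcal L_j\le\mathcal L_\infty$, we get $Q\le2\min_c\mathbb E\mathcal L_j(cV)\le R_+(\rho)$.

(b) Let $T(v)=\Pi_{[-1,1]}(sv)$ and $b=1/s$. The difference $\chi-(1-T)$ is nonnegative and supported on $\{v\le-b\}$, and it vanishes if $j=2$. By (7) and (13),
$$sP=\mathbb E[\chi(G)g_\rho'(G)]\ge\mathbb E[(1-T(G))g_\rho'(G)]=\rho\nu.$$
The last step uses that $T$ is odd and $g_\rho'$ is even.

(c) The same comparison, together with (13), gives for every link
$$0\le\mathbb E[V(1-T(V))]=\rho\nu-s\,\mathbb P(|G|<b).$$
Thus $\mathbb P(|G|<b)\le c_0b\rho$. By Lemma A.1(a), $\rho^{-2}\le1+c_0^2b^2$, that is, $\sigma s\le c_0$.

Since $\chi\ge1-T\ge0$, Lemma A.1(b) gives $Q\ge\sqrt2c_0^2\rho\sigma$. Since $\chi\ge2$ on $\{v\le-b\}$, we also have
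$$P\le\mathbb P(|V|<b)+\mathbb P(V\le-b)\le c_0\rho/s+Q/4.$$
Combining these three bounds,
$$\kappa\le\frac{\sigma s}{\sqrt2c_0}+\frac{\sigma^2s^2}4\le\frac1{\sqrt2}+\frac1{2\pi}<0.9.$$

(d) On an event of probability $P$ we have $\chi(V)/s=b-V\ge0$. The density of $V$ is at most one, so $Q/s^2\ge\int_0^Px^2\,dx$. ∎

### C.4 Proof of Theorem 2.1

Define
$$\delta(\rho,j):=\frac{\gamma(\rho)\rho^2Q}{(sP)^2}.$$

*Step 1: if $\delta(\rho,j)=\delta$, then $\rho=\rho_{\mathcal L_H,\lambda}$ for $H=j(1-\kappa)$ and some $\lambda>0$.*

Use (11) with $\tau=\kappa/(1-\kappa)$, which is positive by Lemma C.1(c). For $I=[0,H]$ we have $\tau\psi_\tau(W)=\kappa\chi(V)$ and $-\tau\mathbb E\psi_\tau'(W)=\kappa P$. We check (9) using (12).

The second equation holds because $\delta\kappa P=\gamma\rho^2\sigma^2=d$. The first holds because
$$\delta\kappa^2Q=\frac{d^2Q}{\delta P^2}=\frac{d^2s^2}{\gamma\rho^2}=r^2d^2.$$
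For the third, (13) and integration by parts give $\rho\,\mathbb E[X\chi(V)]=-\bar\rho\,\mathbb E[G\chi(V)]=\bar\rho^2sP$. Therefore
$$\delta\kappa\,\mathbb E[X\chi(V)]=d\,p\,\bar\rho^2=(p-\mu)d.$$
Lemma B.1 now proves the claim.

*Step 2: bounds on $\delta(\rho,j)$.*

Suppose $f$ is monotone or $j=2$. By Lemma C.1(a) and (b),

$$\delta(\rho,j)\,\nu^2\le\gamma(\rho)R_+(\rho). \tag{14}$$

By (3) and (4), this gives $\delta(\rho_{\rm LS},j)<\delta$.

Parts (c) and (d) of the lemma give $\delta(\rho,j)\ge\gamma\bar\rho^2/P$ and $\delta(\rho,j)\ge\gamma\rho^2P/3$. Multiplying them,
$$\delta(\rho,j)^2\ge(\gamma\bar\rho^2)\,\gamma\rho^2/3.$$
By (10), the right side tends to infinity as $\rho\to1$. So there is $\rho_1\in(\rho_{\rm LS},1)$ with $\delta(\rho_1,j)>\delta$ for all $j$.

*Step 3: matching $\delta$ and $H$.*

For part (b), take $j=2$. The intermediate value theorem gives $\rho\in(\rho_{\rm LS},\rho_1)$ with $\delta(\rho,2)=\delta$, and then $H=2(1-\kappa)\in(0,2)$. For part (a) with $H=\infty$, argue in the same way with $j=\infty$.

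For $2\le H<\infty$, consider the continuous map
$$(\rho,j)\mapsto\big(\delta(\rho,j)-\delta,\ \ j(1-\kappa)-H\big)\qquad\text{on }[\rho_{\rm LS},\rho_1]\times[H,10H].$$
Its first coordinate is negative at $\rho=\rho_{\rm LS}$ and positive at $\rho=\rho_1$. By Lemma C.1(c), its second coordinate is negative at $j=H$ and positive at $j=10H$. By the Poincaré–Miranda theorem, the map has a zero.

In every case, Step 1 shows that $\rho$ is attained, and (14) is (5). ∎

### C.5 Proof of Corollary 2.1

Take $c=1/(2\bar\rho)$ in the definition of $R_+$. The density of $|S|/\sigma$ is at most $c_0\sigma$, so
$$R_+(\rho)\le\tfrac14\,\mathbb E(2-G-|S|/\sigma)_+^2\le\frac{c_0\sigma}{12}\,\mathbb E(2-G)_+^3 .$$
Here $\mathbb E(2-G)_+^3=14\,\mathbb P(G<2)+6\phi(2)<14.01$. Since $\nu=c_0$ and $\gamma=\sigma^{-2}$, inequality (5) gives $\sigma\le14.01/(12c_0\delta)<1.47/\delta$. For RLS, (4) gives $\delta\nu^2\sigma_{\rm LS}^2\ge1-\nu^2$. ∎

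## D Limits on Domination: Proof of Theorem 3.1

Replacing $\mathcal L$ by $c_1\mathcal L(c_2\,\cdot)+c_3$ does not change $\sigma_{\mathcal L}$. Write $\psi=-\mathcal L'$ and normalize so that $\psi(0)=1$. By convexity, $\psi$ grows at most exponentially. We test the loss on weak links of the form $\mathbb P(f(x)=1)=(1+g(x))/2$, where $g$ is odd, Lipschitz and piecewise $C^1$.

### D.1 Auxiliary Results

Take a solution of (6). Put $s=\sqrt{\mu^2+\alpha^2}$, $\rho=\mu/s$ and $Z=W+\tau\psi_\tau(W)$. Then $W=sV_\rho$ and $-\psi_\tau(W)\in\partial\mathcal L(Z)$. The equations (6) give $\mathbb E[Z\psi_\tau(W)]=\lambda s^2\ge0$. By convexity and the second equation of (6),

$$\mathbb E\mathcal L(Z)\le\mathcal L(0),\qquad\mathbb E(Z/s-V_\rho)^2=\bar\rho^2/\delta. \tag{15}$$

Let $M=\mathbb E[\psi_\tau(sG)g_\rho'(G)]$. Combining (6) with (7) gives

$$\delta\tau M=s\rho^2,\qquad\delta\sigma^2M^2=\rho^2\,\mathbb E\psi_\tau(W)^2. \tag{16}$$

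For $\rho\in(0,1]$, with $\nu_\rho=\rho\nu$ and $g_1=g$, define the quadratic form

$$\Delta_\rho(\chi):=\mathbb E[\chi(G)^2(1+g_\rho(G))]-(1-\nu_\rho^2)\big(\mathbb E[\chi(G)g_\rho'(G)]/\nu_\rho\big)^2 .$$

If $\chi(v)=1-av+h(v)$, expanding the squares gives

$$\Delta_\rho(\chi)=(a-\nu_\rho)^2+2\,\mathbb E[hB]+\mathbb E[h^2(1+g_\rho)]-(1-\nu_\rho^2)\big(\mathbb E[hg_\rho']/\nu_\rho\big)^2. \tag{17}$$

Here all functions are evaluated at $G$, and
$$B(v):=(1-av)(1+g_\rho(v))-(1-\nu_\rho^2)g_\rho'(v)/\nu_\rho.$$

**Lemma D.1** (A test for matching RLS). *Suppose $\sigma_{\mathcal L}(f,\delta)\le\sigma_{\rm LS}(f,\delta)$ and $\delta\nu^2\ge2$. For each $\eta\in(0,\frac12]$ there is a solution of (6) with $\rho>0$, $\sigma^2\le2/(\delta\nu^2)$ and*
$$\Delta_\rho(\psi_\tau(s\,\cdot))\le\eta\,\mathbb E\psi_\tau(W)^2 .$$

*Proof.* By Lemma 2.1, the ratio $(1-\rho^2\nu^2)/(\delta\nu^2\sigma^2)$ is continuous and decreasing in $\sigma$, and it equals one at $\sigma_{\rm LS}$. Choose a solution at which it is at least $1-\eta$. Then $\sigma^2\le2/(\delta\nu^2)\le1$.

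Since $\mathcal L(Z)\ge\mathcal L(0)-Z$, the first part of (15) gives $\mathbb EZ\ge0$. The second part then gives $\rho\nu\ge-\bar\rho/\sqrt\delta$. A negative $\rho$ would force $\sigma^2\ge\delta\nu^2\ge2$, so $\rho>0$. Finally, by (16), $\Delta_\rho(\psi_\tau(s\,\cdot))$ equals $\mathbb E\psi_\tau(W)^2$ times one minus the ratio. ∎

**Lemma D.2** (Weak links force small scales). *Let $g=g^{(\epsilon)}$ be informative links that tend to zero pointwise as $\epsilon\to0$.*

*(a) If $\delta\to\infty$ as $\epsilon\to0$, then any solutions of (6) satisfy $s\to0$ and $\tau\to0$.*

*(b) If $\sigma_{\mathcal L}\le\sigma_{\rm LS}$ for these links and all $\delta$, then there are $s_\epsilon\ge0$ with $s_\epsilon\to0$ and $\Delta_1(\psi(s_\epsilon\,\cdot))\le0$ for all small $\epsilon$.*

*Proof.* Consider any sequence of solutions with $\delta\to\infty$, along which $V_\rho$ converges in law to some $V_\infty$ with $\mathbb P(V_\infty<0)>0$. By (15), $Z/s$ has the same limit. The loss is bounded below and diverges at $-\infty$, so (15) shows that $s$ stays bounded. By Fatou's lemma, each limit point $s_\infty$ satisfies $\mathbb E\mathcal L(s_\infty V_\infty)\le\mathcal L(0)$. Moreover, $\tau^2\mathbb E\psi_\tau(W)^2=\alpha^2/\delta\to0$, while $\psi_\tau(W)\ge1$ on $\{Z<0\}$. Hence $\tau\to0$.

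(a) Here $V_\infty=G$. Since $\mathcal L$ is not affine, $\mathbb E\mathcal L(sG)>\mathcal L(0)$ for every $s>0$. Thus $s_\infty=0$.

(b) Fix a small $\epsilon$, and apply Lemma D.1 with $\delta\to\infty$ and $\eta\to0$. Then $\rho\to1$ and $V_\infty=X$. Along a subsequence, $s$ converges to some $s_\epsilon$. For almost every $v$ we then have $\psi_\tau(sv)\to\psi(s_\epsilon v)$, $g_\rho(v)\to g(v)$ and $g_\rho'(v)\to g'(v)$. Since $|\psi_\tau|\le|\psi|$, dominated convergence gives $\Delta_1(\psi(s_\epsilon\,\cdot))\le0$. We also have $\mathbb E\mathcal L(s_\epsilon X)\le\mathcal L(0)$. As in (a), this forces $s_\epsilon\to0$. ∎

From now on we assume the hypothesis of Theorem 3.1(a), which is implied by that of part (b).

### D.2 The Loss Has Positive Curvature at Zero

Take $g(x)=\Pi_{[-1/2,1/2]}(\epsilon x)$. Then $\nu\sim\epsilon$. The variables $g(G)-\nu G$ and $g'(G)/\nu-1$ are smaller in $L^4$ than any power of $\epsilon$. With $s=s_\epsilon$ from Lemma D.2(b), write
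$$\psi(sG)/\mathbb E\psi(sG)=1-aG+h(G),$$
where $h(G)$ is orthogonal to $1$ and $G$. Then $a\ge0$ and $a\to0$.

Up to an error $O(\nu^2)$ in $L^2$, the function $B$ is an affine function minus $a\nu G^2$. Also $\mathbb E[hg']/\nu=o(\|h\|_2)$ and $1+g\ge\frac12$. So (17) gives
$$0\ge(a-\nu)^2-C\nu(a+\nu)\|h\|_2+\|h\|_2^2/3.$$
It follows that $a\sim\nu$ and $\|h\|_2=O(\nu^2)=o(a)$. Thus $\psi(sG)-1$ is nonzero, and its distance from $\operatorname{span}\{1,G\}$ is negligible compared with its norm.

Suppose $\psi\equiv1$ near zero. Then $\psi(sG)-1$ is supported on $\{|G|\ge c/s\}$ for some $c>0$. By Cauchy–Schwarz, its projection on $\operatorname{span}\{1,G\}$ is negligible, which is a contradiction.

Hence $\psi(\pm x)=1+c_\pm x^k+O(x^{k+1})$ as $x\downarrow0$, with $k\ge1$ and $(c_+,c_-)\neq(0,0)$. Then $(\psi(sG)-1)/s^k$ converges in $L^2$ to $c_{\operatorname{sign}G}|G|^k$, and this limit must be affine in $G$. So $k=1$ and $c_+=-c_-$, and $c_+<0$ by convexity. After rescaling the loss,

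$$\psi(x)=1-x+e(x),\qquad e(x)=O(x^2)\ \text{ as }x\to0. \tag{18}$$

### D.3 The Loss Is Quadratic Near Zero

Suppose $e$ does not vanish identically near zero. By piecewise analyticity, there are $k\ge2$ and $(c,c')\ne(0,0)$ such that the even and odd parts of $e$ are
$$c|x|^k+O(|x|^{k+1})\qquad\text{and}\qquad c'\operatorname{sign}(x)|x|^{k-1}+O(|x|^k).$$
By (18), $c'=0$ if $k=2$.

Take $g=\epsilon\Gamma$, where $\Gamma$ is odd, $\Gamma'\ge0$ is continuous with compact support, and $\mathbb E\Gamma'(G)=1$. Then $\nu=\epsilon$. Apply (17) with $\rho=1$, $a=s$ and $h=e(s\,\cdot)$. The even part of $B$ is $1-\Gamma'+\epsilon^2\Gamma'-s\epsilon v\Gamma$, and its odd part is $\epsilon\Gamma-sv$. Therefore

$$\begin{aligned}\Delta_1(\psi(s\,\cdot))={}&(s-\epsilon)^2+2cs^k\,\mathbb E\big[|G|^k(1-\Gamma'(G))\big]\\&+2c's^{k-1}\,\mathbb E\big[\operatorname{sign}(G)|G|^{k-1}(\epsilon\Gamma(G)-sG)\big]+O\big((s+\epsilon)^{k+1}\big).\end{aligned}$$

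At $s=\epsilon$ the two middle terms add up to $2\beta\epsilon^k$. By Fubini's theorem,
$$\beta=\mathbb E[F(G)(\Gamma'(G)-1)],\qquad F(x)=\frac{c'}{\phi(x)}\int_{|x|}^\infty z^{k-1}\phi(z)\,dz-c|x|^k.$$

The first term of $F$ behaves like $c'|x|^{k-2}$ at infinity. So the even continuous function $F$ is unbounded, and in particular nonconstant. Choose $\Gamma'$ supported in $\{F>\mathbb EF(G)\}$. Then $\beta>0$.

Now take $s=s_\epsilon$ from Lemma D.2(b).

- If $k=2$, then $\Delta_1=(s-\epsilon)^2+2\beta s^2+O((s+\epsilon)^3)$, which is positive for small $\epsilon$.
- If $k\ge3$, then $\Delta_1\le0$ forces $s/\epsilon\to1$. This gives $\Delta_1\ge(2\beta+o(1))\epsilon^k>0$.

Both cases contradict the lemma. So $e$ vanishes near zero.

### D.4 The First Departure from the Square Loss

Let $(-\omega,\omega)$ be the largest symmetric interval on which $e=0$, and suppose $\omega<\infty$. As $x\downarrow0$,
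$$e(\pm(\omega+x))=c_\pm x^k+O(x^{k+1})$$
for an integer $k\ge0$ and a pair $(c_+,c_-)\ne(0,0)$.

Let $\Gamma$ be odd and $C^1$, with $|\Gamma|\le1$, bounded derivative, and $\Gamma(x)=x$ near zero. Fix $A\ge4$ and take
$$g(x)=\Gamma(\epsilon x),\qquad\delta=A/\epsilon^2,\qquad\eta=\exp(-\epsilon^{-3}).$$
Then $\nu\sim\epsilon$. Suppose $\sigma_{\mathcal L}\le\sigma_{\rm LS}$ for these problems, and take the solutions given by Lemma D.1. They have $\rho^2\ge\frac12$, and $s,\tau\to0$ by Lemma D.2(a).

*The perturbation.* Let $z=x+\tau\psi_\tau(x)$. By (18),
$$(1+\tau)\psi_\tau(x)=1-x+e(z),$$
where at a jump of $\psi$ the value $e(z)$ lies between the one-sided limits. Thus $(1+\tau)\psi_\tau(sv)=1-sv+h(v)$. The function $h$ vanishes when $-x_-<sv<x_+$, where
$$x_+=\omega-\tau(1-\omega),\qquad x_-=\omega+\tau(1+\omega).$$

*The parameters.* Every term of (17) that contains $h$ is smaller than any power of $s$. So $\Delta_\rho\le O(\eta)$ gives $s\sim\nu_\rho\sim\rho\epsilon$. Also $M\sim\nu_\rho$. The first identity in (16) then gives $\tau/s^2\to1/A$. Since $x_-^2-x_+^2=4\tau\omega(1+\tau)$, we obtain

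$$\frac{\mathbb P(sG<-x_-)}{\mathbb P(sG>x_+)}\longrightarrow \exp(-2\omega/A). \tag{19}$$

*The two tails.* Given $\pm sG>x_\pm$, the overshoot $(|sG|-x_\pm)/s^2$ has density proportional to $\exp(-x_\pm y-s^2y^2/2)$ on $y>0$. It converges to an exponential variable $Y$ with rate $\omega$.

At a fixed overshoot $y$, we have $sv\to\pm\omega$ and $\epsilon\rho v\to\pm\omega$. Hence $B(v)$ converges to
$$B_\pm:=(1\mp\omega)(1\pm\Gamma(\omega))-\Gamma'(\omega).$$

If $k\ge1$, then $|z|-\omega\sim s^2y$, so $h(v)/s^{2k}\to c_\pm y^k$. If $k=0$, then $z$ stays at $\pm\omega$ while $s^2y\le\tau|c_\pm|$, and in that range $|h(v)|=s^2y/\tau$. So in this case $h(v)\to\operatorname{sign}(c_\pm)\min(Ay,|c_\pm|)$. In both cases, denote the limit by $\zeta_\pm(y)$.

The proximal map is 1-Lipschitz, so $|h(v)|/s^{2k}\le Cy^k\exp(Cs^2y)$. Dominated convergence and (19) now give
$$\mathbb E[hB]=s^{2k}\,\mathbb P(sG>x_+)\,\big(K_+B_++K_-B_-+o(1)\big),$$
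where
$$K_+=\mathbb E\zeta_+(Y),\qquad K_-=\exp(-2\omega/A)\,\mathbb E\zeta_-(Y).$$
The pair $(K_+,K_-)$ is nonzero and does not depend on $\Gamma$.

The first and third terms of (17) are nonnegative. The last term is $O(\mathbb P(sG>x_+)^2)$. Both it and $\eta$ are negligible compared with $s^{2k}\mathbb P(sG>x_+)$. Therefore $\Delta_\rho\le O(\eta)$ forces

$$K_+B_++K_-B_-\le0. \tag{20}$$

### D.5 Completing the Proof

*Part (a).* Suppose $\omega<1$, and take $A=4$. The affine map $(\Gamma(\omega),\Gamma'(\omega))\mapsto(B_+,B_-)$ has determinant $-2$. It vanishes at $(\omega,1-\omega^2)$, which is an interior point of $(0,1)\times(0,\infty)$. So some nearby point violates (20). Every point of $(0,1)\times(0,\infty)$ is realized by a nondecreasing $\Gamma$, that is, by monotone links. This contradicts the hypothesis. Hence $\omega\ge1$, and $\psi(x)=1-x$ on $(-1,1)$.

*Part (b).* Suppose $\omega<\infty$. If $c_++c_-\neq0$, then $K_++K_-\ne0$ for large $A$. If $c_++c_-=0$, then $K_++K_-=K_+(1-\exp(-2\omega/A))\neq0$ for every $A$. Fix $A$ with $K_++K_-\ne0$, and take $\Gamma(\omega)=\frac12$.

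The left side of (20) is then a nonconstant affine function of $\Gamma'(\omega)$. Without monotonicity, $\Gamma'(\omega)$ can be any real number, so (20) fails for some $\Gamma$. Hence $\omega=\infty$. ∎

## E Interpolation: Proof of Theorem 4.1

Both estimators are rotation equivariant. The laws of their correlations are therefore unchanged if $\mathbf x_0$ is drawn uniformly from the unit sphere. Let $F(z)=\mathbb P(f(z)=1)$. Given the data, the posterior density of $\mathbf x_0$ is
$$\pi(\mathbf x)\propto\prod_{i=1}^mF_{y_i}(y_i\mathbf a_i^T\mathbf x),\qquad F_{+1}(z)=F(z),\quad F_{-1}(z)=1-F(-z).$$
Both $F_{+1}$ and $F_{-1}$ are nondecreasing.

Let $\mathbf u$ and $\mathbf u'$ be the unit vectors along $\widehat{\mathbf w}_{\rm MM}$ and $\widehat{\mathbf w}_{\rm LS}$, and put $\mathbf v=\mathbf u-\mathbf u'$. We may assume $\mathbf v\ne\mathbf 0$. Since $\widehat{\mathbf w}_{\rm LS}$ is feasible for the maximum-margin problem,
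$$y_i\mathbf a_i^T\mathbf v\ge\frac1{\|\widehat{\mathbf w}_{\rm MM}\|}-\frac1{\|\widehat{\mathbf w}_{\rm LS}\|}\ge0\qquad\text{for all }i\in[m].$$

The reflection $\mathbf x\mapsto\mathbf x'=\mathbf x-2(\mathbf v^T\mathbf x)\mathbf v/\|\mathbf v\|^2$ exchanges $\mathbf u$ and $\mathbf u'$. If $\mathbf v^T\mathbf x>0$, then every margin of $\mathbf x$ is at least the corresponding margin of $\mathbf x'$. Hence $\pi(\mathbf x)\ge\pi(\mathbf x')$. Pairing $\mathbf x$ with $\mathbf x'$ gives

$$\mathbb P(\mathbf u^T\mathbf x_0>t\mid\text{data})-\mathbb P(\mathbf u'^T\mathbf x_0>t\mid\text{data})=\int_{\mathbf v^T\mathbf x>0}\big(\mathbb 1_{\{\mathbf u^T\mathbf x>t\}}-\mathbb 1_{\{\mathbf u'^T\mathbf x>t\}}\big)\big(\pi(\mathbf x)-\pi(\mathbf x')\big)\,d\mathbf x .$$

Both factors of the integrand are nonnegative. Averaging over the data completes the proof. ∎
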